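\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[example]
\newtheorem{proposition}[example]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of the Central Limit Theorem\\ for Markov Chains of Growing Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majumder, Martin and Lahiri state a central limit theorem for additive functionals of a finite-alphabet Markov chain whose order $m_n$ grows with the sample size $n$. The statement is false as printed: a fraction in the normalization is inverted, and a Lindeberg condition is missing. Under their hypotheses, we prove that the correctly normalized stationary sum is asymptotically standard normal if and only if the sum over one return cycle satisfies Lindeberg's condition. The proof takes about a page. It rests on one pathwise identity and a second moment computation, and needs no maximal inequality. We show that the Lindeberg condition can hold or fail in their binary variable length Markov chain, and we determine the chains for which it is automatic.
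\end{abstract}

\section{Introduction}\label{sec:intro}

A sequence $X_0,X_1,\ldots$ with values in an alphabet $\Sigma$ of $d$ letters is a Markov chain of order $m$ if the law of each letter, given the past, depends only on the preceding $m$ letters. The words $Y_t=(X_{t+m-1},\ldots,X_t)$ then form an ordinary Markov chain on $\Sigma^m$. The full model has $d^m(d-1)$ parameters. Variable length Markov chains (VLMCs; see \citealp{BW}) and sparse Markov chains \citep{JXCK} can have far fewer, so it is natural to let the order $m=m_n$ grow with the sample size. \citet[Theorem 2.1]{MML} state a central limit theorem (CLT) for sums $\sum_t g_n(Y_t)$ in this setting.

The classical approach, due to \citet{Doeblin}, cuts the path into independent cycles at the visits to one state; see \citet{Chung} and \citet[Section 17.2]{MT}. The random number of cycles is replaced by a deterministic one using Kolmogorov's maximal inequality, as in \citet{Anscombe} and \citet{Renyi}. For a fixed chain, \citet{BLL} characterize the CLT by the second moment of a cycle sum. For arrays of Harris chains, \citet{AF} give sufficient conditions of Lindeberg type. (We rely on the account of that paper in \citet{BT}, who obtain a necessary and sufficient criterion for arrays arising in the Markov bootstrap.)

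The theorem of \citet{MML} cannot be proved as printed, for two reasons. First, the fraction under its square root is upside down, so that doubling $g_n$ multiplies the statistic by four. This is only a slip, and we use the correct normalization from the penultimate line of their proof. Second, their equation (6) applies the CLT to a triangular array knowing only that each row is i.i.d.\ with mean $0$ and variance $1$. That step requires Lindeberg's condition, which their hypotheses do not imply. In Corollary~\ref{cor:vlmc}(b) all the hypotheses hold and no scaling gives a standard normal limit. We therefore keep their hypotheses and prove that the corrected conclusion is \emph{equivalent} to Lindeberg's condition. This establishes the conclusion in every case in which it is true.

We also use cycles, but we run the chain on to the first return after the sample ends. Whether a cycle is used is then known before it starts. One second moment computation controls both the random number of cycles and the piece added at the end, and the piece at the beginning has the same law as the one at the end. This replaces four steps of \citet{MML}: two applications of Kolmogorov's inequality, a bound on the largest cycle in a window, and an estimate of the initial segment, which they only assert. The devices themselves are known. The computation is that of Wald's identities, which \citet{LMN} apply with the same stopping rule to bound mean square errors. Using stationarity to handle incomplete cycles is familiar for a fixed chain (compare \citealp{BLL}). Our contribution is to combine them so that they work for the triangular array.

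Section~\ref{sec:clt} contains the theorem and its entire proof. Section~\ref{sec:example} examines when the hypotheses hold and gives the counterexample. Section~\ref{sec:conclusion} concludes.

\section{Central Limit Theorem}\label{sec:clt}

For each $n$, let $X_0^{(n)},\ldots,X_n^{(n)}$ be a Markov chain of order $m_n$ on $\Sigma$. It yields $N=n-m_n+2$ words
\[
Y_t=\big(X^{(n)}_{t+m_n-1},\ldots,X^{(n)}_t\big),\qquad 0\le t<N,
\]
and we continue the chain $(Y_t)$ to all $t\ge0$. Let $\pi_n$ be its stationary distribution. We write $P,E$ for the stationary chain and $P_x,E_x$ for the chain started at $x$. Limits are taken under $P$. \citet{MML} name no initial law, but this is the one used in their variance hypothesis and their proof, and an arbitrary start cannot be allowed (see the remark after Corollary~\ref{cor:vlmc}).

Fix states $\alpha_n\in\Sigma^{m_n}$ and functions $g_n:\Sigma^{m_n}\to\mathbb R$. Put $\bar g_n=g_n-\pi_n(g_n)$ and $\tau=\min\{t\ge1:Y_t=\alpha_n\}$, and define
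\[
\lambda_n=n\pi_n(\alpha_n),\qquad
L_n=\sum_{t=0}^{N-1}\one\{Y_t=\alpha_n\},\qquad
v_n^2=E_{\alpha_n}\Big[\Big(\sum_{t=1}^{\tau}\bar g_n(Y_t)\Big)^2\Big].
\]
We often drop the subscript $n$, and we always take $n$ large. Besides the strong Markov property, we use two textbook facts.

\emph{The cycle formula} \citep[Section 1.7]{Norris}. For a finite irreducible chain and any function $f$, we have $E_\alpha\sum_{t=1}^{\tau}f(Y_t)=\pi(f)/\pi(\alpha)$. In particular, $E_\alpha\tau=1/\pi(\alpha)$.

\emph{The Lindeberg--Feller theorem} \citep[Theorem 5.12]{Kallenberg}. For each $n$, let $\xi_{n,1},\ldots,\xi_{n,k_n}$ be i.i.d.\ with mean $0$ and variance $1$, where $k_n\to\infty$. Then $k_n^{-1/2}\sum_j\xi_{n,j}\xrightarrow{d}\mathcal N(0,1)$ if and only if $E[\xi_{n,1}^2\one\{|\xi_{n,1}|>\epsilon\sqrt{k_n}\}]\to0$ for every $\epsilon>0$.

Assumptions (i)--(iv) below are those of \citet{MML}, whose return count is $L_n-1$. Assumption (v) combines their two conditions on $g_n$, in which $v_n>0$ is implicit.

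\begin{theorem}\label{thm:clt}
Assume the following.
\begin{itemize}
\item[(i)] Each chain $(Y_t)$ is irreducible and aperiodic on $\Sigma^{m_n}$.
\item[(ii)] $m_n\to\infty$ and $m_n/n\to0$.
\item[(iii)] $\lambda_n\to\infty$.
\item[(iv)] $\Var(L_n/\lambda_n)\to0$.
\item[(v)] $0<v_n<\infty$, and $E_{\alpha_n}\big[\big(\sum_{t=1}^{\tau}|\bar g_n(Y_t)|\big)^2\big]\le Cv_n^2$ with $C$ independent of $n$.
\end{itemize}
Then
\begin{equation}\label{eq:clt}
Z_n:=\sqrt{\frac{E_{\alpha_n}\tau}{n\,v_n^2}}\ \sum_{t=0}^{n-m_n+1}\bar g_n(Y_t)\ \xrightarrow{d}\ \mathcal N(0,1)
\end{equation}
if and only if the standardized cycle sum $\xi=v_n^{-1}\sum_{t=1}^{\tau}\bar g_n(Y_t)$ satisfies
\begin{equation}\label{eq:L}\tag{L}
E_{\alpha_n}\big[\xi^2\,\one\{|\xi|>\epsilon\sqrt{\lambda_n}\}\big]\to0\qquad\text{for every }\epsilon>0.
\end{equation}
\end{theorem}

\begin{proof}
Put $f=\bar g/v$, so that $Z_n=\lambda^{-1/2}\sum_{t<N}f(Y_t)$. Let $T_0<T_1<\cdots$ be the times $t\ge0$ at which $Y_t=\alpha$. For $j\ge1$ set
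\[
\xi_j=\sum_{T_{j-1}\le t<T_j}f(Y_t),\qquad
A_j=\sum_{T_{j-1}\le t<T_j}|f(Y_t)|.
\]
A cycle begins and ends at $\alpha$, so it does not matter which endpoint is included. By the strong Markov property, the pairs $(\xi_j,A_j)$ are i.i.d., each $\xi_j$ is a copy of $\xi$, and $(\xi_j,A_j)$ is independent of the path up to time $T_{j-1}$. The cycle formula and (v) give $E\xi_j=0$, $E\xi_j^2=1$ and $EA_j^2\le C$.

We choose a deterministic integer $k$ just below $L$. Since $EL/\lambda=N/n\to1$, assumption (iv) gives $E|L/\lambda-1|\le\delta^2$ for some positive $\delta=\delta_n\to0$. Take $k=\lfloor(1-\delta)\lambda\rfloor$. By (iii) and Markov's inequality,
\begin{equation}\label{eq:k}
k/\lambda\to1,\qquad P(L\le k)\le\delta,\qquad
b:=E(L-k)^+\le E|L-\lambda|+\lambda-k=o(\lambda).
\end{equation}

Let $R_s$ be the sum of $f(Y_t)$ from time $s$ up to, but excluding, the first visit to $\alpha$ at or after $s$. For $s=N$ that visit is at time $T_L$. Splitting $\sum_{t<T_L}f(Y_t)$ in two ways gives $\sum_{t<N}f(Y_t)+R_N=R_0+\sum_{j=1}^L\xi_j$. Hence, on $\{L>k\}$,
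\begin{equation}\label{eq:identity}
\sum_{t<N}f(Y_t)-\sum_{j=1}^k\xi_j=U+R_0-R_N,
\qquad\text{where } U=\sum_{j>k}\xi_j\one\{L\ge j\}.
\end{equation}
The sum defining $U$ is finite, since $L\le N$.

The event $\{L\ge j\}=\{T_{j-1}<N\}$ is determined by the path up to time $T_{j-1}$. So it is independent of $(\xi_j,A_j)$, and the terms of $U$ are orthogonal. Also, on $\{L>k\}$ we have $T_{L-1}<N\le T_L$, and hence $|R_N|\le A_L$. Therefore
\begin{equation}\label{eq:wald}
EU^2=\sum_{j>k}P(L\ge j)=b,\qquad
E\big[R_N^2\one\{L>k\}\big]\le\sum_{j>k}E\big[A_j^2\one\{L\ge j\}\big]\le Cb.
\end{equation}
By \eqref{eq:k} and \eqref{eq:wald}, both $U/\sqrt\lambda$ and $R_N/\sqrt\lambda$ tend to $0$ in probability. So does $R_0/\sqrt\lambda$, because $R_0$ and $R_N$ have the same law by stationarity. Now \eqref{eq:identity} gives
\[
Z_n-\frac1{\sqrt\lambda}\sum_{j=1}^k\xi_j\xrightarrow{p}0.
\]
As $k/\lambda\to1$, the Lindeberg--Feller theorem shows that \eqref{eq:clt} and \eqref{eq:L} are equivalent.
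\end{proof}

\noindent\textbf{Remark.} The proof uses neither aperiodicity nor $m_n\to\infty$. Stationarity is used only to obtain $E|L/\lambda-1|\to0$ and $R_0/\sqrt\lambda\xrightarrow{p}0$, so the theorem holds for any initial laws with these two properties.

\section{Examples}\label{sec:example}

We now examine when the conditions of Theorem~\ref{thm:clt} hold. The expectation in \eqref{eq:L} is at most $E_\alpha|\xi|^3/(\epsilon\sqrt\lambda)$, so \eqref{eq:L} follows from Lyapunov's condition
\begin{equation}\label{eq:lyap}
E_\alpha|\xi|^3=o(\sqrt\lambda).
\end{equation}

One family of functions supplies all our examples. For a state $\beta\ne\alpha$, let
\[
g^\beta=\one_{\{\beta\}}-c\,\one_{\{\alpha\}},\qquad c=\pi(\beta)/\pi(\alpha),
\]
so that $\pi(g^\beta)=0$. Let $K$ be the number of visits to $\beta$ in one cycle, and put $q(\beta)=P_\alpha(K\ge1)$. Then $E_\alpha K=c$, and $K$ has all moments because the chain is finite and irreducible. The cycle sums of $g^\beta$ and $|g^\beta|$ are $K-c$ and $K+c$. Thus $v^2=\Var_\alpha K$ and $E_\alpha(K+c)^2=v^2+4c^2$. The Cauchy--Schwarz inequality gives $c^2\le q(\beta)(v^2+c^2)$. Consequently,
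\begin{equation}\label{eq:rare}
\text{if } q(\beta)\le\tfrac12,\text{ then } c^2\le2q(\beta)v^2 \text{ and } g^\beta \text{ satisfies (v) with } C=5.
\end{equation}

The following chain is that of \citet[Corollary 3.1.1]{MML}, who verify (iii) for it. We need (iv) as well. Words are written with the most recent letter first.

\begin{example}\label{ex:vlmc}
Let $\Sigma=\{0,1\}$, $m=m_n$ and $p_j=(j+1)/(j+2)$. Consider the VLMC with $P(1\mid1^j0)=p_j$ for $0\le j<m$ and $P(1\mid1^m)=p_m$, and take $\alpha=1^{m-1}0$. If $m\to\infty$ and $m\log m/n\to0$, then (i)--(iv) hold and $\mu:=E_\alpha\tau\sim m\log m$.
\end{example}

\begin{proof}
Every $p_j$ lies in $(0,1)$, which gives (i), and (ii) is clear. For $j<m$, let $u_j$ be the stationary probability of the context $1^j0$. The balance equations are $u_{j+1}=p_ju_j$ for $j\le m-2$ and $(1-p_m)\pi(1^m)=p_{m-1}u_{m-1}$. They give $u_j=u_0/(j+1)$ and $\pi(1^m)=u_0(m+2)/(m+1)$. These masses sum to one, so $1/u_0\sim\log m$ and $\mu=1/u_{m-1}\sim m\log m$. This proves (iii).

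For (iv), note that from any state the mean wait for a new letter $0$ is at most $m+2$. The further time needed to reach $\alpha$ has a law that does not depend on the earlier letters. Its mean is at most $\mu$, because the chain started at $\alpha$ must produce a $0$ before it returns. Hence $E_xT_0\le h:=m+2+\mu=o(n)$ for every $x$.

Let $L(r)$ count the visits to $\alpha$ at times $0,\ldots,r-1$. The event $\{L(r)\ge j\}$ is independent of $T_j-T_{j-1}$, so $\mu E_\alpha L(r)=E_\alpha T_{L(r)}\le r+h$. Expanding $L^2$ over pairs of visits and conditioning on the earlier one, we get
\[
EL^2\le\frac2\mu\sum_{r=1}^NE_\alpha L(r)\le\frac{N^2+N(1+2h)}{\mu^2}.
\]
Since $EL=N/\mu$ and $\lambda=n/\mu$, it follows that $\Var(L/\lambda)\le N(1+2h)/n^2\to0$.
\end{proof}

\begin{corollary}\label{cor:vlmc}
Consider the chains of Example~\ref{ex:vlmc}, with $g_n=g^\beta$.
\begin{itemize}
\item[(a)] If $\beta=1^m$, then (v) and \eqref{eq:L} hold, and
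\[
\sqrt{\frac{\log m}{nm}}\ \sum_{t<N}g_n(Y_t)\xrightarrow{d}\mathcal N(0,1).
\]
\item[(b)] If $\beta=0^m$ and $m=\lceil\sqrt n\,\rceil$, then (i)--(v) hold, but $P\big(\sum_{t<N}\bar g_n(Y_t)\le0\big)\to1$. Hence no deterministic scaling of this sum converges to $\mathcal N(0,1)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The state $1^m$ is entered only from $\alpha$ or from itself, so $P_\alpha(K\ge r)=p_{m-1}p_m^{r-1}$ for $r\ge1$. Thus $K$ is zero with probability $1/(m+1)$, and otherwise is geometric with mean $m+2$. It follows that $c\sim m$, $v\sim m$ and $E_\alpha(K+c)^3=O(v^3)$. This gives (v) and \eqref{eq:lyap}, and Theorem~\ref{thm:clt} applies.

(b) Since $p_0=1/2$, we have $\pi(0^m)\le2^{1-m}$. Hence $q(\beta)\le c\le\mu2^{1-m}\to0$, and (v) follows from \eqref{eq:rare}. The chain visits $0^m$ before time $N$ with probability at most $N2^{1-m}\to0$. When it does not, the sum equals $-cL\le0$.
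\end{proof}

\noindent\textbf{Remark.} Even under \eqref{eq:L}, the initial state cannot be arbitrary. In (a), take $m=\lceil\sqrt n\,\rceil$ and change the probability of leaving $0^m$ from $1/2$ to $n^{-2}$. This only lengthens the stays at $0^m$, multiplying their mean by $n^2/2$. The law of $K$, and hence $g_n$, is unchanged. By the cycle formula, $\mu$ changes by a factor $1+o(1)$ and $\pi$ changes by $O(n^22^{-m})$ in total variation. The old and new stationary chains can therefore be coupled to agree before time $N$ outside an event of probability $O(n^22^{-m})$. Since $L\le n$, conditions (i)--(v) and \eqref{eq:L} persist. Yet the new chain started at $0^m$ stays there throughout the sample with probability tending to one, and then $Z_n=0$.

\medskip
The failure in Corollary~\ref{cor:vlmc}(b) comes from a state that too few cycles visit. This is the only obstruction. Let $q_n>0$ be the minimum, over all states $x$, of the probability $q(x)$ that a cycle visits $x$, where $q(\alpha)=1$.

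\begin{proposition}\label{prop:all}
Assume (i)--(iv). If $\lambda_nq_n\to\infty$, then \eqref{eq:clt} holds for every sequence $g_n$ satisfying (v). Otherwise there are, along a subsequence, functions $g_n$ that satisfy (v) and violate \eqref{eq:clt}.
\end{proposition}

\begin{proof}
For the first claim we use the argument behind Kac's moment formula (see \citealp{FP}). Put $w_t=v^{-1}|\bar g(Y_t)|\one\{t<\tau\}$ and $A=\sum_{t\ge0}w_t$. The strong Markov property at the first visit to $x$ gives $q(x)E_xA^2\le E_\alpha A^2\le C$. So $E_xA\le\sqrt{C/q_n}$ for every $x$. On $\{s<\tau\}$, the conditional mean of $\sum_{t\ge s}w_t$ given the path up to time $s$ is $E_{Y_s}A$. Hence
\[
E_\alpha|\xi|^3\le E_\alpha A^3
\le6E_\alpha\sum_{r\le s\le t}w_rw_sw_t
\le6\sqrt{C/q_n}\;E_\alpha A^2\le6C^{3/2}q_n^{-1/2}.
\]
If $\lambda_nq_n\to\infty$, this gives \eqref{eq:lyap}.

Otherwise, pass to a subsequence on which $\lambda_nq_n\le B<\infty$, so that $q_n\to0$. Choose $\beta$ with $q(\beta)=q_n$ and take $g_n=g^\beta$, which satisfies (v) by \eqref{eq:rare}. Separating the cases $K=0$ and $K\ge1$, we find
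\[
E_\alpha\big[\xi^2\one\{|\xi|\le\epsilon\sqrt\lambda\}\big]
\le c^2/v^2+\epsilon^2\lambda q_n\le2q_n+\epsilon^2B.
\]
For $\epsilon^2=1/(2B)$ the right side tends to $1/2$, while $E_\alpha\xi^2=1$. So \eqref{eq:L} fails, and by Theorem~\ref{thm:clt} so does \eqref{eq:clt}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of \citet{MML}, the identity \eqref{eq:identity} and the moment bounds \eqref{eq:wald} reduce an additive functional of a chain of growing order to a sum of a deterministic number of i.i.d.\ terms. Their CLT, correctly normalized, holds exactly when \eqref{eq:L} does. If (iii) is strengthened to $n\pi_n(\alpha_n)q_n\to\infty$, it holds for all the functions they admit. When some states are rarer than this, as is unavoidable if $d^{m_n}/n\to\infty$, condition \eqref{eq:L} has to be checked for the function at hand.

\begin{thebibliography}{99}

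\bibitem[Anscombe(1952)]{Anscombe}
F.~J. Anscombe. Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.}, 48:600--607, 1952.

\bibitem[Athreya and Fuh(1993)]{AF}
K.~B. Athreya and C.~D. Fuh. Central limit theorem for a double array of Harris chains. \emph{Sankhy\=a Ser. A}, 55:1--11, 1993.

\bibitem[Bednorz et~al.(2008)]{BLL}
W.~Bednorz, K.~{\L}atuszy\'nski, and R.~Lata{\l}a. A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. \emph{Electron. Commun. Probab.}, 13:85--98, 2008.

\bibitem[Bouzebda and Trevezas(2026)]{BT}
S.~Bouzebda and S.~Trevezas. Transition counts, stationary responses and the bootstrap for countable Markov chains. arXiv:2612.42987, 2026.

\bibitem[B\"uhlmann and Wyner(1999)]{BW}
P.~B\"uhlmann and A.~J. Wyner. Variable length Markov chains. \emph{Ann. Statist.}, 27:480--513, 1999.

\bibitem[Chung(1967)]{Chung}
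K.~L. Chung. \emph{Markov Chains with Stationary Transition Probabilities}. Springer, second edition, 1967.

\bibitem[Doeblin(1938)]{Doeblin}
W.~Doeblin. Sur deux probl\`emes de M.~Kolmogoroff concernant les cha\^{\i}nes d\'enombrables. \emph{Bull. Soc. Math. France}, 66:210--220, 1938.

\bibitem[Fitzsimmons and Pitman(1999)]{FP}
P.~J. Fitzsimmons and J.~Pitman. Kac's moment formula and the Feynman--Kac formula for additive functionals of a Markov process. \emph{Stochastic Process. Appl.}, 79:117--134, 1999.

\bibitem[J\"a\"askinen et~al.(2014)]{JXCK}
V.~J\"a\"askinen, J.~Xiong, J.~Corander, and T.~Koski. Sparse Markov chains for sequence data. \emph{Scand. J. Stat.}, 41:639--655, 2014.

\bibitem[Kallenberg(2002)]{Kallenberg}
O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem[{\L}atuszy\'nski et~al.(2013)]{LMN}
K.~{\L}atuszy\'nski, B.~Miasojedow, and W.~Niemiro. Nonasymptotic bounds on the estimation error of MCMC algorithms. \emph{Bernoulli}, 19:2033--2066, 2013. arXiv:1106.4739.

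\bibitem[Majumder et~al.(2026)]{MML}
T.~Majumder, D.~E.~K. Martin, and S.~N. Lahiri. Large sample properties of higher order Markov models. arXiv:2608.20321, 2026.

\bibitem[Meyn and Tweedie(1993)]{MT}
S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem[Norris(1997)]{Norris}
J.~R. Norris. \emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem[R\'enyi(1957)]{Renyi}
A.~R\'enyi. On the asymptotic distribution of the sum of a random number of independent random variables. \emph{Acta Math. Acad. Sci. Hungar.}, 8:193--199, 1957.

\end{thebibliography}
\end{document}
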